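# Cross-Arm Bridges: When Can Proxies Adjust for a Confounded Hinge without Linearity?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hinge is an observed variable that is both a collider and a mediator between the two sides of a proximal model. Nuisance proximal variables regression adjusts for it when the outcome equation is linear. We ask what such an adjustment requires of the outcome once functional forms are dropped. In our model, a finitely valued treatment and hinge may depend arbitrarily on an unobserved confounder and on two proxies. The proxies are independent given the confounder, they satisfy completeness-type conditions, and one is excluded from the outcome. A mean potential outcome is then identified whenever a *cross-arm bridge* exists. This is a transformation of the outcome that has, in every treatment–hinge arm, the latent conditional mean of the target arm. Under overlap and bounded likelihood ratios we prove a converse: the identified set contains an interval whose length is proportional to the error of the best approximate bridge. If also the outcome or the confounder is finitely valued, the bridge is necessary and sufficient. For a binary outcome, the latent risk in the target arm must be an affine function of the latent risk in every other arm. In generic finite models with $r$ latent classes, the outcome needs at least $r$ values.

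**Keywords:** Proximal causal inference, Hinges, Nonparametric identification, Effect heterogeneity, Bridge functions

## 1. Introduction

Proximal methods recover causal effects from a treatment-side proxy $Z$ and an outcome-side proxy $W$ of an unobserved confounder $U$ (Miao et al., 2018; Cui et al., 2024). Their richness requirements fall on the proxies. The outcome $Y$ can be binary, and $U$ can modify the effect of the treatment $X$.

Drazkowski (2026) showed that a *hinge* $H$ breaks the separation between the two sides, whether one conditions on it or not. The remedy proposed there, Nuisance Proximal Variables (NPV), uses a projection of $Z$ as an instrument in a linear outcome equation. That paper expects a nonparametric version to need completeness and range conditions on the proxies. But can conditions on the proxies be enough?

We show that in general they cannot, and we determine what is missing for hinges downstream of the proxies. Call a value of $(X,H)$ an *arm*. The outcome observed in each arm must carry enough information about $U$ to reproduce the mean of the target arm. Linear models meet this requirement automatically, because their arms differ by a shift.

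The closest nonparametric results are those of Tien (2023), who lets $W$ affect the treatment and the outcome. They assume either an additively separable outcome or a first stage that is strictly monotone in a continuous disturbance. We assume neither, at the price of a stronger relevance condition, and we prove a converse. Appendix A discusses further related work.

**Examples** In the triage example of Drazkowski (2026), $U$ is frailty, $Z$ is prior utilization, $W$ is physiology at admission and $H$ is the triage category. Suppose that triage and treatment may both respond to all three variables, and that the proxy and regularity conditions below hold.

(a) *Mortality alone.* Risks under intervention are identified if the arms differ by constant risk differences or risk ratios. The analyst need not know which. They are not identified if the arms differ by nontrivial constant odds ratios and frailty produces at least three risk levels given $W$.

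(b) *Mortality and a secondary outcome.* A further outcome, such as a recovery score, can restore identification. It may be affected by treatment, triage and physiology, so it need not be a negative control.

**Contributions.** We work with finitely many arms and an arbitrary latent space.

1. **Nonparametric nuisance PV.** Under informativeness and relevance conditions, the cross-arm bridges are exactly the solutions of an observable moment equation, and each identifies the target. We also give a dual weighting formula. (Section 3)

2. **Necessity.** Under overlap and bounded likelihood ratios, the absence of an approximate bridge yields an explicit family of observationally equivalent models with different targets. These models keep the proxy conditions. The criterion is exact when $Y$ or $U$ is finitely valued. (Sections 4.1 and 4.2)

3. **Restricted hinge graphs.** We then forbid a direct effect of $W$ on $X$. For a post-treatment hinge and a finitely valued outcome, we again obtain an exact criterion. For a pre-treatment hinge in generic finite models, we bound the required number of outcome values from both sides. (Section 4.3)

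## 2. A Nonparametric Hinge Model

This section states the model and the conditions on the proxies. All proofs are in Appendix B. Observed covariates can be conditioned on throughout and are suppressed.

**Setup** Let $U,Z,W,Y$ take values in standard Borel spaces. In particular, $Y$ may be a vector of outcomes. The arm $D=(X,H)$ takes values in a finite set $\mathcal D$ with at least two elements. A *model* consists of a law of $(U,Z,W)$, assignment probabilities $e_d$ and outcome kernels $b_d$ such that

$$Z\perp\!\!\!\perp W\mid U,\tag{1}$$

$$P(D=d\mid Z,W,U)=e_d(Z,W,U),\tag{2}$$

$$Y\mid (Z,W,U,D=d)\ \sim\ b_d(\,\cdot\mid W,U).\tag{3}$$

We require $\pi_d(W,U):=P(D=d\mid W,U)>0$. The model allows the collider $Z\to H\leftarrow W$, the mediating paths $Z\to H\to Y$ and $W\to H\to X$, and confounding of $H$ by $U$. The hinge may also follow the treatment. A direct edge $W\to X$ is allowed until Section 4.3. It arises, for example, when only part of a hinge is recorded.

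Fix a target arm $d^*=(x^*,h^*)$ and a real function $g$ with $\mathbb E\int|g(y)|\,b_{d^*}(dy\mid W,U)<\infty$. The target is

$$\psi:=\mathbb E[g(Y(d^*))]=\mathbb E[m(W,U)],\qquad m(w,u):=\int g(y)\,b_{d^*}(dy\mid w,u).$$

Differences of such means at a fixed $h^*$ are controlled direct effects, which generalize the coefficient targeted by NPV. We say that $\psi$ is *identified in a class* if all models in that class with the given law of $(Z,W,D,Y)$ have the same $\psi$. The latent space may differ between models. Equalities between random variables hold almost surely.

**Intuition** The proxy $Z$ is a confounded instrument for $D$. The proxy $W$ tells us which functions of $Z$ are unconfounded. Define

$$\mathcal S:=\{s\ \text{bounded and measurable}:\ \mathbb E[s(Z)\mid W]=0\}.$$

This observable space is the nonparametric counterpart of projecting out the span of $\operatorname{cov}(Z,W)$. We need its elements to be unconfounded, and we need them to move the arm in enough directions.

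### 2.1. Proxy conditions

**Assumption 1 (Informativeness)** *Every $s\in\mathcal S$ satisfies $\mathbb E[s(Z)\mid U]=0$.*

By (1), this holds if $W$ is boundedly complete for $U$, meaning that $\mathbb E[f(U)\mid W]=0$ forces $f(U)=0$ for bounded $f$.

**Assumption 2 (Relevance modulo the nuisance)** *If $\mathbb E[\,|\varphi(D,W,U)|\mid W]<\infty$ and*

$$\mathbb E[s(Z)\varphi(D,W,U)\mid W]=0\quad\text{for all }s\in\mathcal S,$$

*then $\varphi(d,W,U)$ is the same for all $d\in\mathcal D$.*

Under Assumption 1, functions of $(W,U)$ are orthogonal to $\mathcal S$. Assumption 2 says that no other function of $(D,W,U)$ is. Let $\mathcal M$ be the class of models satisfying both assumptions. Neither assumption involves the outcome.

### 2.2. When the conditions hold

**Proposition 3 (Finite models)** *Let $U,Z,W$ be finitely valued, with $r$ values of $U$ and all probabilities $P(u,z,w,d)$ positive. Suppose that the matrix $[P(w\mid u)]$ has rank $r$. Suppose also that, for every $w$, the matrix $[P(z,u,d\mid w)]$ with rows $z$ and columns $(u,d)$ has full column rank. Then Assumptions 1 and 2 hold.*

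*These rank conditions hold generically when $W$ has at least $r$ values and $Z$ has at least $r|\mathcal D|$ values. This remains true if the edge $W\to X$ is absent.*

For continuous confounders, one spare dimension of $Z$ can serve any finite number of arms. The analyst need not know which dimension it is.

**Proposition 4 (Logit assignment)** *Let $Z$ be a one-to-one measurable function of $(T,S)$. Suppose that $S$ is real, is independent of $(T,W,U)$, and has an interval in its support. Suppose that $\mathbb E[f(W,U)\mid T,W]=0$ implies $f(W,U)=0$ whenever $\mathbb E[\,|f|\mid T,W]<\infty$. Let*

$$P(H=h\mid Z,W,U)\propto\exp\{a_hS+\eta_h(T,W)+\gamma_h(W,U)\},$$

$$P(X=x\mid H,Z,W,U)\propto\exp\{a'_xS+\eta'_x(H,T,W)+\gamma'_x(H,W,U)\},$$

*where $\gamma_h,\gamma'_x$ are bounded and the sums $a_h+a'_x$ are distinct. Then Assumption 2 holds.*

## 3. Bridges across Arms

**Intuition** Suppose that we could transform the outcome in each arm so that its mean given $(W,U)$ equals $m(W,U)$. Moving units between arms would then leave the mean of the transformed outcome unchanged, so no instrument in $\mathcal S$ would be correlated with it. Relevance lets us reverse this reasoning and find the transformation from the observed law.

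### 3.1. Cross-arm bridge

A *candidate* is a measurable function $\ell(d,w,y)$ with $\ell(d^*,w,y)=g(y)$ and $\mathbb E[\,|\ell(D,W,Y)|\mid W]<\infty$. Write

$$\bar\ell(d,w,u):=\int\ell(d,w,y)\,b_d(dy\mid w,u).$$

**Definition 5 (Cross-arm bridge)** *A candidate $\ell$ is a* cross-arm bridge *if $\bar\ell(d,W,U)=m(W,U)$ for every $d\in\mathcal D$.*

**Lemma 6 (Existence under one-factor heterogeneity)** *Let $Y$ be real and integrable, and let $g(y)=y$. Suppose that*

$$\mathbb E[Y\mid D=d,W,U]=\mu_d(W)+\sigma_d(W)\,\xi(W,U),\qquad\sigma_d(W)\neq0.$$

*Then $\ell(d,w,y)=\mu_{d^*}(w)+\sigma_{d^*}(w)\{y-\mu_d(w)\}/\sigma_d(w)$ is a cross-arm bridge.*

The linear outcome equation of NPV has $\sigma_d\equiv1$. Multiplicative effects have $\mu_d\equiv0$.

**Theorem 7 (Identification via cross-arm bridge)** *Suppose that Assumptions 1 and 2 hold. A candidate $\ell$ is a cross-arm bridge if and only if*

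$$\mathbb E[s(Z)\,\ell(D,W,Y)\mid W]=0\quad\text{for all }s\in\mathcal S.\tag{4}$$

*If some candidate solves (4), then $\psi$ is identified in $\mathcal M$, and every such candidate gives*

$$\psi=\mathbb E\big\{\mathbb E[\ell(D,W,Y)\mid W]\big\}.\tag{5}$$

Thus, within $\mathcal M$, the existence of a bridge is a property of the observed law. For integrable $\ell$, formula (5) is the mean of the transformed outcome.

**Estimation.** Suppose that the observed variables are finitely valued. Let $\Pi$ project onto the orthogonal complement of the column space of $[P(z,w)]$, and let $F_{d,w}=[P(z,w,d,y)]_{z,y}$. Then (4) is the linear system

$$\Pi\sum_{d\ne d^*}F_{d,w}\,\ell(d,w,\cdot)=-\Pi F_{d^*,w}\,g\qquad\text{for each }w.$$

If the ranks of $[P(z,w)]$ and of these systems are known, one can solve their sample versions by truncated singular value decompositions. The resulting estimate of (5) is a smooth function of the cell frequencies near the true law. It is therefore $\sqrt n$-consistent and asymptotically normal.

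### 3.2. Cancelling weights

The dual route reweights the population so that all other arms cancel. It needs only approximate bridges.

**Definition 8 (Defect and cancelling weight)** *The* defect *of a model is*

$$\Delta:=\inf_\ell\ \mathbb E\,\big|m(W,U)-\bar\ell(D,W,U)\big|,$$

*where $\ell$ ranges over the candidates that are bounded on $\{d\ne d^*\}$. A bounded measurable function $t(z,w)$ is a* cancelling weight *if $t(\cdot,w)-1\in\mathcal S$ for almost every $w$, and*

$$\mathbb E[t(Z,W)\mid D,W,Y]=0\quad\text{on }\{D\ne d^*\}.\tag{6}$$

Both conditions on $t$ are observable.

**Theorem 9 (Identification via cancelling weights)** *Suppose that Assumption 1 holds and that the law of $(W,U)$ is absolutely continuous with respect to the product of its marginals. Then every cancelling weight satisfies*

$$\Big|\,\mathbb E\big[t(Z,W)\,\mathbf 1\{D=d^*\}\,g(Y)\big]-\psi\,\Big|\le\|t\|_\infty\,\Delta.$$

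*A cancelling weight exists under the rank conditions of Proposition 3.*

The defect vanishes if $Y$ is boundedly complete for $U$, given $W$, in every arm other than $d^*$ (Lemma 17). The weighting formula is then exact.

### 3.3. Remarks

**Why ordinary proximal inference needs no such bridge.** Without a hinge, $(Z,X)$ is independent of $W$ given $U$, so a weight may depend on $X$. The usual treatment bridge weight $\mathbf 1\{X=x^*\}q(Z)$ then vanishes identically outside the target arm. An arm that depends on both proxies cannot be used in this way. The other arms must instead cancel on average, and the data confirm this cancellation only for those functions of $U$ that their outcomes reveal.

**Smaller classes of candidates.** The proof of Theorem 7 uses Assumption 2 only for $\varphi=\bar\ell$. If the bridge is known to be a shift, relevance is needed only for functions $\varphi(D,W)$. This explains why additive models can work with weaker instruments.

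## 4. Necessity of the Bridge

**Intuition** Suppose that some contrast between latent types is invisible in the outcome of another arm, but matters for $m$. Transfer this contrast from that arm to the target arm. The first arm looks unchanged, while the target arm acquires a visible imprint. If the transfer is proportional to the observed probability of the target arm, the imprint is the same for every value of $Z$. We can then remove it by changing the outcome kernel. The observed law is restored, but $\psi$ has moved.

### 4.1. An exact criterion

**Assumption 10 (Overlap and bounded likelihood ratios)** *There is $\kappa\in(0,1]$ such that $e_d(Z,W,U)\ge\kappa$ for all $d$. Moreover, for almost every $(w,u)$, the following inequalities between measures hold:*

$$P_{Z\mid U=u}\ge\kappa\,P_{Z\mid W=w},\qquad b_{d^*}(\,\cdot\mid w,u)\ge\kappa\,\mathbb E[b_{d^*}(\,\cdot\mid W,U)\mid W=w].$$

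This excludes identification from extreme observations that force an arm or rule out a latent type. It holds in every finite model with positive probabilities. It also holds on compact spaces when all conditional densities are positive and continuous.

**Theorem 11 (Non-identification)** *Consider a model in $\mathcal M$ that satisfies Assumption 10. For every $|\varepsilon|\le\kappa^2/2$ there is a model in $\mathcal M$ with*

1. *the same law of $(Z,W,D,Y)$;*
2. *the same law of $(U,Z,W)$ and the same kernels $b_d$ for $d\ne d^*$;*
3. *target $\psi-\varepsilon\Delta$.*

*In particular, the identified set contains an interval of length $\kappa^2\Delta$.*

When both apply, Theorems 9 and 11 match up to constants. The weighting formula errs by at most $\|t\|_\infty\Delta$. Every functional of the observed law errs by at least $\kappa^2\Delta/2$ in some observationally equivalent model.

**Theorem 12 (Exact criterion)** *Consider a model in $\mathcal M$ that satisfies Assumption 10, and let $Y$ or $U$ be finitely valued. The following are equivalent:*

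*(i) $\psi$ is identified in $\mathcal M$;*

*(ii) $\Delta=0$;*

*(iii) a cross-arm bridge exists;*

*(iv) some candidate solves the observable equation (4).*

The models in Theorem 11 preserve the mean potential outcomes of all other arms. Hence, if the conditions of Theorem 12 hold for two target arms, the effect comparing them is identified exactly when both have a bridge.

### 4.2. How informative must the outcome be?

**Corollary 13 (Binary outcomes)** *Under the conditions of Theorem 12, let $Y\in\{0,1\}$, $g(y)=y$ and $p_d(w,u)=b_d(\{1\}\mid w,u)$. Then $\psi$ is identified in $\mathcal M$ if and only if, for every $d$, there are functions $A_d,B_d$ with*

$$p_{d^*}(W,U)=A_d(W)+B_d(W)\,p_d(W,U).$$

*In particular, $\psi$ is not identified if $p_d=\operatorname{expit}\{\alpha_d+\gamma(U)\}$, the constants $\alpha_d$ are not all equal, and with positive probability the law of $\gamma(U)$ given $W$ has at least three support points.*

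The last statement concerns data generated by a logistic model when the analyst does not assume that form.

**Corollary 14 (Counting outcome values)** *Fix a law of $(U,Z,W,D)$ that satisfies the conditions of Proposition 3. Let $Y$ have $k$ values and let $g$ be nonconstant. For Lebesgue-almost all outcome kernels, $\psi$ is identified in $\mathcal M$ if and only if $k\ge r$.*

Additional proxy categories do not lower this threshold. Secondary outcomes can meet it, since $g$ may depend on only one coordinate of $Y$.

### 4.3. Graphs without the edge $W\to X$

Theorems 7 and 9 apply unchanged to smaller graphs. A converse needs a separate argument, because the alternative models must respect the graph.

First let the hinge follow the treatment. Let $\mathcal M_{\rm post}$ consist of the models in which

- $P(X=x\mid Z,W,U)$ does not depend on $W$;
- $W$ is boundedly complete for $U$;
- some bounded $q$ solves the ordinary treatment bridge equation $\mathbb E[\mathbf 1\{X=x^*\}q(Z)\mid W]=1$;
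- Assumption 2 holds in the subpopulation $X=x^*$, with $H$ as the arm.

**Theorem 15 (Hinge after treatment)** *Consider a model in $\mathcal M_{\rm post}$ with finitely valued $Y$. Suppose that Assumption 10 holds in the subpopulation $X=x^*$. Then $\psi$ is identified in $\mathcal M_{\rm post}$ if and only if that subpopulation has a cross-arm bridge $\ell$. In that case*

$$\psi=\mathbb E\big\{\mathbb E[\mathbf 1\{X=x^*\}\,q(Z)\,\ell(D,W,Y)\mid W]\big\}.\tag{7}$$

Here bridges are required between hinge levels and not between treatment levels. The requirement on the outcome is due to the hinge alone.

Now let the hinge precede the treatment, as in the triage graph:

$$e_{(x,h)}(z,w,u)=P(h\mid z,w,u)\,P(x\mid z,h,u).\tag{8}$$

**Proposition 16 (Hinge before treatment)** *Let all variables be finitely valued with positive probabilities, and let $g$ be nonconstant. Suppose that $U,H,X,Y$ have $r,n_H,n_X,k$ values, each at least two, and that*

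$$n_H\,n_X\,k\le(n_H-1)\,r+1.\tag{9}$$

*Then, for every law of $(U,Z,W,H)$ and almost all treatment and outcome kernels, $\psi$ is not identified among models satisfying (8). This remains true when the rank conditions of Proposition 3 are imposed on all models.*

Take a binary treatment in graph (8), under those rank conditions. Generically, $k\ge r$ outcome values suffice and $k\le r/4$ do not. We do not determine the exact threshold for this graph.

## 5. Worked Example

Let $U$ and $S$ be independent and uniform on $[0,1]$. Given $(U,S)$, draw independently $W\sim N(U,1)$ and $T\in[0,1]$ with density proportional to $e^{tU}$. Let $Z$ be any one-to-one recoding of $(T,S)$. The binary hinge and treatment follow

$$P(H=1\mid Z,W,U)=\operatorname{expit}(S+\tanh W+U),$$

$$P(X=1\mid H,Z,W,U)=\operatorname{expit}(2S+H+U).$$

Uniqueness of Laplace transforms gives the completeness of $W$ and of $T$. The slope sums in Proposition 4 are $0,1,2,3$. So the model lies in $\mathcal M$ for every outcome kernel. The conditions on $e_d$ and $Z$ in Assumption 10 hold because the relevant probabilities and densities are bounded above and away from zero.

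**Results.** (a) Let $Y$ be binary with risk $(1+X+H)(1+U)/8$. The confounder modifies the risk difference, but all four means are identified by Lemma 6 and Theorem 7.

(b) Let $Y$ be binary with risk $\operatorname{expit}(X+H+U)$. By Corollary 13, none of the four means is identified in $\mathcal M$.

(c) Keep the outcome in (b), now called $Y_1$, and also record $Y_2=U+X+H+E$, where $E$ is independent standard exponential noise. Put $f(u)=\operatorname{expit}(x^*+h^*+u)$. Integration by parts gives $\mathbb E[(f-f')(u+E)]=f(u)$. Hence

$$\ell(d,w,y)=(f-f')(y_2-x-h),\qquad d=(x,h)\ne d^*,$$

defines a cross-arm bridge for $g(y)=y_1$. All four means of $Y_1$ are now identified. The analyst need not know how $Y_2$ was generated, since any candidate solving (4) gives the correct value.

## 6. Discussion

The linear outcome equation of NPV supplies a bridge between arms. In the setting of Theorem 12, such a bridge is exactly what identification needs. This matters for study design: once the proxies are informative and relevant, the remaining obstacle can be an outcome that is too coarse.

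Several cases remain open. We do not treat hinges that feed into a proxy and thereby violate (1), and our converse is for finitely many arms. When both $Y$ and $U$ have infinitely many values, we do not settle the case where $\Delta=0$ but neither a bridge nor a cancelling weight exists. The exact threshold for graph (8) and estimation rates with continuous proxies are also left open.

## Appendix A. Related work

**Hinges and confounded instruments.** Hinges and their linear adjustment are due to Drazkowski (2026), building on nuisance IV (Thams et al., 2024). Using $W$ to extract the unconfounded part of $Z$ is also the idea of Tien (2023). Assumption 2 is a completeness condition in the sense of Newey and Powell (2003). It adapts the joint completeness for treatment and confounder used by Tien (2022).

The outcome-model result of Tien (2022) allows interactions with $U$, but requires $W$ to be independent of the treatment given $U$. A hinge violates this requirement for $D$. Tien (2023) drops it, and notes that interactions with $U$ then become much harder to handle. Theorems 7 and 12 address that case. Shpitser et al. (2023) handle an offending mediator by reweighting when its direct causes are observed, whereas our hinge may depend directly on $U$.

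**Maps between arms.** With a valid instrument and rank invariance, there is a monotone map from one potential outcome to another (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017). A cross-arm bridge is a conditional-mean analogue that needs no ordering and no coupling of potential outcomes. Wang and Tchetgen Tchetgen (2018) identify average effects under no-interaction conditions, one of which makes the bridge a shift. Yao and Yin (2026) address effect heterogeneity using an instrument in addition to two proxies. Goff (2024) characterizes the restrictions on selection that give instrumental identification with unrestricted outcomes. We ask the complementary question, with a confounded instrument.

**Outcomes as measurements.** Kuroki and Pearl (2014) and Deaner (2023) use the outcome as one of three conditionally independent measurements of $U$; see also Guo et al. (2025). Our model need not contain such a triple, because $W$ may affect $Y$ and conditioning on the arm couples $Z$ and $W$. The pairing of a regression bridge with a weighting bridge follows Cui et al. (2024) and Kallus et al. (2021). To our knowledge, the criterion in Theorem 12 and the construction in Lemma 18 are new.

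## Appendix B. Proofs

We write $\varphi_d=\varphi(d,W,U)$ and use two consequences of the model.

(F1) By (3), $\mathbb E[\ell(D,W,Y)\mid Z,W,U,D]=\bar\ell(D,W,U)$.

(F2) By (1) and Assumption 1, $\mathbb E[s(Z)\mid W,U]=0$ for $s\in\mathcal S$.

### B.1. Proofs for Section 2

**Proof of Proposition 3.** The rank of $[P(w\mid u)]$ makes $W$ complete for $U$, which gives Assumption 1.

Let $\varphi$ satisfy the hypothesis of Assumption 2, and fix $w$. The vector

$$v=\sum_{u,d}P(\cdot,u,d\mid w)\,\varphi(d,w,u)$$

is orthogonal to $\mathcal S$. So it lies in the column space of $[P(z,w)]$, which by (1) is contained in the span of the vectors $P(Z=\cdot\mid u)$. Since $\sum_dP(z,u,d\mid w)=P(z\mid u)P(u\mid w)$, we can write $v=\sum_{u,d}P(\cdot,u,d\mid w)f(u)$ for some $f$. Full column rank gives $\varphi(d,w,u)=f(u)$ for every $d$.

For genericity, multiply the second matrix by $P(w)$, so that its minors are polynomials in the conditional probability tables. One maximal minor is nonzero at a boundary point where $Z$ determines $(U,X,H)$ and every such triple has positive probability given $w$. This point uses no edge $W\to X$. The minor is therefore nonzero almost everywhere, with or without that edge. The claim for $[P(w\mid u)]$ is immediate. ∎

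**Proof of Proposition 4.** Let $\varphi$ satisfy the hypothesis of Assumption 2. Since $\gamma_h,\gamma'_x$ are bounded, each $e_d$ is bounded below by a positive function of $(S,T,W)$. Hence $\mathbb E[\,|\varphi_d|\mid T,W]<\infty$. Write $e_d(\sigma)$ for $e_d$ evaluated at $S=\sigma$, and define

$$F(\sigma):=\sum_d\mathbb E[e_d(\sigma)\,\varphi_d\mid T,W],\qquad\sigma\in\mathbb R.$$

By the independence of $S$, we have $F(S)=\mathbb E[\varphi(D,W,U)\mid S,T,W]$.

*Step 1: $F$ is constant.* If $s_1,s_2$ are bounded and $\mathbb E s_2(S)=0$, then $s_1(T)s_2(S)\in\mathcal S$. Let $s_1$ range over the indicators of a countable generating algebra, and $s_2$ over the centered indicators of such an algebra. It follows that, for almost every $(T,W)$, the function $F$ is constant $P_S$-almost everywhere.

Consider the complex strip on which all $|a_h\operatorname{Im}\sigma|$ and $|a'_x\operatorname{Im}\sigma|$ are below $\pi/3$. There the real part of each logit denominator is at least half its value at $\operatorname{Re}\sigma$. So $e_d$ is holomorphic with $|e_d|\le4$, and $F$ is holomorphic as well. By continuity, $F$ is constant on an interval in the support of $S$. It is therefore constant on $\mathbb R$.

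*Step 2: separating the arms.* Number the arms $1,2,\dots$ in decreasing order of $\lambda_d=a_h+a'_x$. As $\sigma\to\infty$, the function $e^{(\lambda_1-\lambda_j)\sigma}e_j(\sigma)$ increases to a product $K_j(T,W)L_j(W,U)$, with both factors positive and $L_j$ bounded. Since $\sum_je_j=1$,

$$F(\sigma)-\mathbb E[\varphi_1\mid T,W]=\sum_{j\ge2}\mathbb E[e_j(\sigma)(\varphi_j-\varphi_1)\mid T,W].$$

The left side is constant and the right side tends to zero, so both vanish identically. Multiply by $e^{(\lambda_1-\lambda_2)\sigma}$ and let $\sigma\to\infty$. Dominated convergence gives $\mathbb E[L_2(\varphi_2-\varphi_1)\mid T,W]=0$. Completeness of $T$ yields $\varphi_2=\varphi_1$. Remove this term and repeat for $j=3,4,\dots$ ∎

### B.2. Proofs for Section 3

**Proof of Lemma 6.** The function is affine in $y$ and equals $y$ at $d^*$, so it is a candidate. Substitution gives $\bar\ell(d,W,U)=\mu_{d^*}+\sigma_{d^*}\xi=m$. ∎

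**Proof of Theorem 7.** By (F1), the left side of (4) equals $\mathbb E[s(Z)\bar\ell(D,W,U)\mid W]$. For a bridge, this is $\mathbb E[s(Z)m(W,U)\mid W]$, which vanishes by (F2).

Conversely, suppose that (4) holds. Assumption 2, applied to $\varphi=\bar\ell$, gives $\bar\ell(d,W,U)=\bar\ell(d^*,W,U)=m(W,U)$ for every $d$.

For a bridge, (F1) gives $\mathbb E[\ell\mid W]=\mathbb E[m\mid W]$, which proves (5). The candidates and equation (4) depend only on the observed law. A solution is thus a bridge in every observationally equivalent model in $\mathcal M$, and (5) holds in each of them. ∎

**Proof of Theorem 9.** For almost every $w$, Assumption 1 gives $\int t(z,w)P_{Z\mid U=u}(dz)=1$ for almost every $u$. Fubini's theorem, absolute continuity and (1) imply $\mathbb E[t(Z,W)\mid W,U]=1$. Hence $\psi=\mathbb E[t\,m]$.

Let $\ell$ be a candidate that is bounded off $d^*$. By (6) and (F1),

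$$\mathbb E[t\,\mathbf 1\{D=d^*\}g(Y)]=\mathbb E[t\,\ell(D,W,Y)]=\mathbb E[t\,\bar\ell(D,W,U)].$$

This differs from $\psi$ by at most $\|t\|_\infty\,\mathbb E|\bar\ell-m|$. Taking the infimum over $\ell$ proves the bound.

Under Proposition 3, full column rank lets us solve

$$\sum_zt(z,w)P(z,u,d\mid w)=P(u\mid w)\,\mathbf 1\{d=d^*\}\quad\text{for all }u,d.$$

Summing over $d$ gives $\mathbb E[t(Z,w)\mid U]=1$, so $t(\cdot,w)-1\in\mathcal S$. For $d\ne d^*$, multiplying by $b_d(\cdot\mid w,u)$ and summing over $u$ gives (6). ∎

### B.3. Proofs for Section 4

Call a function $n(D,W,U)$ *invisible* if

$$|n|\le1,\qquad n(d^*,\cdot,\cdot)=0,\qquad\mathbb E[n\mid D,W,Y]=0.$$

**Lemma 17 (Duality)** *Some invisible $n$ satisfies $\mathbb E[n\,m]=\Delta$.*

**Proof.** The defect is the $L^1$ distance from $\mathbf 1\{D\ne d^*\}m(W,U)$ to the linear space of functions $\mathbf 1\{D\ne d^*\}\bar f(D,W,U)$ with $f$ bounded. By the Hahn–Banach theorem, some $n(D,W,U)$ with $|n|\le1$ annihilates this space and satisfies $\mathbb E[n\mathbf 1\{D\ne d^*\}m]=\Delta$. Set $n=0$ at $d^*$. By (F1), $\mathbb E[nf(D,W,Y)]=\mathbb E[n\bar f]=0$ for every bounded $f$. So $n$ is invisible. ∎

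**Lemma 18 (Invisible transfer)** *Consider a model in $\mathcal M$ that satisfies Assumption 10. Let $n$ be invisible and $|\varepsilon|\le\kappa^2/2$. By changing only the assignment probabilities and $b_{d^*}$, one obtains a model in $\mathcal M$ with the same observed law and with*

$$\tilde m(W,U)=m(W,U)-\varepsilon\,\mathbb E[n\,m\mid W].\tag{10}$$

**Proof.** *Step 1: construction.* For $d\ne d^*$, put $N_d(w,u)=n(d,w,u)\pi_d(w,u)$. Put $N=\sum_{d\ne d^*}N_d$. Then $|N_d|\le1$ and $|N|\le1$. Invisibility gives, for bounded $f$ and $d\ne d^*$,

$$\mathbb E\Big[N_d\int f(W,y)\,b_d(dy\mid W,U)\Big]=0,\qquad\mathbb E[N\mid W]=0.\tag{11}$$

Define

$$\rho(z,w)=P(D=d^*\mid Z=z,W=w),\qquad R(z,w,u)=\frac{dP_{Z\mid W=w}}{dP_{Z\mid U=u}}(z),$$

$$\nu_w(\cdot)=\mathbb E[N\,b_{d^*}(\cdot\mid W,U)\mid W=w].$$

By Assumption 10, $R$ has a jointly measurable version with $0\le R\le1/\kappa$. The new model is

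$$\tilde e_d=e_d-\varepsilon R\rho N_d\quad(d\ne d^*),\qquad\tilde e_{d^*}=e_{d^*}+\varepsilon R\rho N,$$

$$\tilde b_{d^*}(\cdot\mid w,u)=b_{d^*}(\cdot\mid w,u)-\varepsilon\nu_w.$$

We make no change on the null sets where the stated inequalities or identities fail.

The $\tilde e_d$ sum to one and are at least $\kappa/2$. By (11), the signed measure $\nu_w$ has total mass zero. Its variation satisfies

$$|\nu_w|\le\mathbb E[b_{d^*}(\cdot\mid W,U)\mid W=w]\le\kappa^{-1}b_{d^*}(\cdot\mid w,u).$$

So $\tilde b_{d^*}$ is a probability kernel, and $g$ remains integrable. Also $\int g\,d\nu_W=\mathbb E[Nm\mid W]=\mathbb E[nm\mid W]$, which proves (10).

*Step 2: the observed law is unchanged.* For bounded $f(z,w,y)$, put

$$f^\rho(w,y)=\mathbb E[\rho(Z,W)f(Z,W,y)\mid W=w].$$

By (1) and the definition of $R$,

$$\mathbb E[R\,\rho\,f(Z,W,y)\mid W,U]=f^\rho(W,y).\tag{12}$$

For $d\ne d^*$, the expectation of $f(Z,W,Y)\mathbf 1\{D=d\}$ therefore changes by

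$$-\varepsilon\,\mathbb E\Big[N_d\int f^\rho(W,y)\,b_d(dy\mid W,U)\Big],$$

which is zero by (11). For $d=d^*$, it changes by

$$\varepsilon\,\mathbb E\Big[N\int f^\rho\,db_{d^*}\Big]-\varepsilon\,\mathbb E\Big[e_{d^*}\int f(Z,W,y)\,\nu_W(dy)\Big]-\varepsilon^2\,\mathbb E\Big[N\int f^\rho\,d\nu_W\Big].$$

The first expectation equals $\mathbb E\int f^\rho d\nu_W$ by the definition of $\nu$. So does the second, because $\mathbb E[e_{d^*}\mid Z,W]=\rho$. The third vanishes, because $\int f^\rho d\nu_W$ is a function of $W$ and $\mathbb E[N\mid W]=0$. The total change is zero.

*Step 3: the new model lies in $\mathcal M$.* The law of $(U,Z,W)$ is unchanged. Hence $\mathcal S$ is unchanged and Assumption 1 persists.

Let $\varphi$ satisfy the hypothesis of Assumption 2 in the new model. Since $\tilde e_d\ge\kappa/2$, each $\varphi_d$ is integrable given $W$. Define

$$J(W)=\sum_{d\ne d^*}\mathbb E[N_d(\varphi_{d^*}-\varphi_d)\mid W].$$

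For $s\in\mathcal S$, identity (12) gives

$$\begin{aligned}0=\tilde{\mathbb E}[s\varphi\mid W]&=\mathbb E[s\varphi\mid W]+\varepsilon J(W)\,\mathbb E[s\rho\mid W]\\&=\mathbb E\big[s(Z)\{\varphi+\varepsilon J(W)\mathbf 1\{D=d^*\}\}\mid W\big].\end{aligned}$$

Assumption 2 in the original model now gives $\varphi_d=\varphi_{d^*}+\varepsilon J$ for all $d\ne d^*$. Substituting into the definition of $J$ yields $J=-\varepsilon J\,\mathbb E[N\mid W]=0$. Hence all $\varphi_d$ coincide. ∎

**Proof of Theorem 11.** Apply Lemma 18 to the function from Lemma 17, and take expectations in (10). ∎

**Proof of Theorem 12.** Theorem 11 gives (i)⇒(ii). Theorem 7 gives (iii)⇔(iv)⇒(i). It remains to prove (ii)⇒(iii).

Let $\mathcal R_{d,w}$ be the space of functions $u\mapsto\int f(y)\,b_d(dy\mid w,u)$ with $f$ bounded, taken modulo $P_{U\mid W=w}$-null sets. It is spanned by the images of finitely many bounded, jointly measurable functions $f_j(w,y)$:

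- If $Y$ is finitely valued, take the indicators of its values.
- If $U$ is finitely valued, take the densities of the measures $b_d(\cdot\mid w,u)$ with respect to their sum. A function orthogonal to these densities in $L^2$ of that sum has image zero.

If $\Delta=0$, there are candidates $\ell_i$, bounded off $d^*$, with $\bar\ell_i(D,W,U)\to m(W,U)$ in $L^1$. Pass to an almost surely convergent subsequence. Since $\pi_d>0$, we get $\bar\ell_i(d,W,U)\to m(W,U)$ almost surely for every $d$. A finite-dimensional space is closed under almost sure convergence. Therefore $m(w,\cdot)\in\mathcal R_{d,w}$ for $d\ne d^*$ and almost every $w$.

Let $c_{d,j}(w)$ be the minimum-norm least squares coefficients of $m(w,U)$ on the images of the $f_j$, given $W=w$. They are measurable in $w$, and the fit is exact. Set $\ell(d,w,y)=\sum_jc_{d,j}(w)f_j(w,y)$ for $d\ne d^*$, and $\ell(d^*,w,y)=g(y)$. Off $d^*$, this function is bounded in $y$ for each $w$. It is thus a candidate, and it is a bridge. ∎

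**Proof of Corollary 13.** For a binary outcome,

$$\bar\ell(d,w,u)=\ell(d,w,0)+\{\ell(d,w,1)-\ell(d,w,0)\}\,p_d(w,u).$$

The first claim follows from Theorem 12. In the logistic case, choose $d$ with $c=e^{\alpha_{d^*}-\alpha_d}\ne1$. Then $p_{d^*}=cp_d/\{1+(c-1)p_d\}$. This function of $p_d$ is strictly convex or strictly concave on $(0,1)$. It agrees with an affine function at no more than two points. ∎

**Proof of Corollary 14.** Almost all kernels are positive, so Theorem 12 applies. If $k\ge r$, all matrices $[b_d(y\mid w,u)]_{u,y}$ generically have rank $r$, and a bridge exists.

If $k<r$, fix $w$ and $d\ne d^*$. The column space of this matrix is a proper subspace of $\mathbb R^r$. Since $g$ is nonconstant, the affine map from $b_{d^*}$ to $m(w,\cdot)$ has rank $r$. So $m(w,\cdot)$ lies outside that subspace for almost every $b_{d^*}$, and no bridge exists. ∎

**Proof of Theorem 15.** In $\mathcal M_{\rm post}$ we have $(Z,X)\perp\!\!\!\perp W\mid U$. So the subpopulation $X=x^*$ satisfies (1)–(3), with $H$ as the arm. Its law of $(W,U)$ has the same null sets as the population law, because $P(X=x^*\mid U)>0$.

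If $\mathbb E[s(Z)\mid W,X=x^*]=0$ for a bounded $s$, completeness of $W$ gives $\mathbb E[s(Z)\mathbf 1\{X=x^*\}\mid U]=0$. Thus Assumption 1 holds in the subpopulation, and its model lies in $\mathcal M$.

*Sufficiency.* By Theorem 7, a bridge $\ell$ for the subpopulation remains a bridge in every observationally equivalent model of $\mathcal M_{\rm post}$. In each such model, completeness and conditional independence give $\mathbb E[\mathbf 1\{X=x^*\}q(Z)\mid W,U]=1$. By (F1), the inner expectation in (7) equals $\mathbb E[m\mid W]$. This proves (7) and identification.

*Necessity.* Suppose that the subpopulation has no bridge. By Theorem 12, its defect is positive. Lemma 17 gives an invisible $n$ for which $c(W)=\mathbb E[nm\mid W,X=x^*]$ has positive mean given $X=x^*$. The function $n\mathbf 1\{c(W)>0\}$ is also invisible. Apply Lemma 18 to it within the subpopulation.

This changes only the hinge mechanism at $X=x^*$ and the kernel $b_{d^*}$. It preserves the observed law, the law of $(U,Z,W,X)$ and relevance in the subpopulation. So the new model lies in $\mathcal M_{\rm post}$. Its target is $\psi-\varepsilon\,\mathbb E[\max\{c(W),0\}]$, which differs from $\psi$ when $\varepsilon\ne0$. ∎

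**Proof of Proposition 16.** Fix $(z,w)$ and put $p=n_Xk$. Let $C_h$ be the $r\times p$ stochastic matrix with entries $P(x\mid z,h,u)\,b_{(x,h)}(y\mid w,u)$. Let $v_h$ be the row vector with entries $P(z,w,u,h)$. The observed probabilities at $(z,w)$ are $(v_hC_h)_h$. Consider the linear map

$$\Lambda:\Big\{(\delta_h)_h:\sum_h\delta_h=0\Big\}\to\Big\{(f_h)_h:\sum_hf_h\mathbf 1=0\Big\},\qquad\Lambda\delta=(\delta_hC_h)_h.$$

*Step 1: $\Lambda$ is generically onto.* A tuple $(\lambda_h)_h$ annihilates its image exactly when $C_h\lambda_h$ does not depend on $h$. The treatment and outcome kernels parametrize the $C_h$ as arbitrary positive stochastic matrices. Condition (9) implies $p<r$, so each $C_h$ is generically injective.

Modulo constants, the column spaces of the $C_h$ are generic subspaces of codimension $r-p$ in a space of dimension $r-1$. Condition (9) says that $n_H(r-p)\ge r-1$. These column spaces therefore generically share only the constants. Since $C_h\mathbf 1=\mathbf 1$, every annihilator then has $\lambda_h=c\mathbf 1$ with a common $c$. So $\Lambda$ is onto. There are finitely many pairs $(z,w)$, so this holds generically for all of them at once.

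*Step 2: compensation.* Since $g$ is nonconstant, there are kernels $\tilde b_{d^*}$ arbitrarily close to $b_{d^*}$ with a different value of $\mathbb E\int g\,d\tilde b_{d^*}$. The corresponding maps $\tilde\Lambda$ remain onto, with uniformly bounded right inverses. Since $(C_h-\tilde C_h)\mathbf 1=0$, we can solve

$$\delta_h\tilde C_h=v_h(C_h-\tilde C_h)\quad\text{for all }h,\qquad\sum_h\delta_h=0,$$

with $\delta\to0$ as $\tilde b_{d^*}\to b_{d^*}$.

For a small enough change, the vectors $v_h+\delta_h$ are positive and have the same sum as the $v_h$. They define a new hinge mechanism with the same law of $(U,Z,W)$. The treatment mechanism is unchanged, so (8) holds. Since $(v_h+\delta_h)\tilde C_h=v_hC_h$, the observed law is unchanged, while the target differs. The rank conditions of Proposition 3 are open, so they persist if they held originally. ∎
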